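# Diffusion Min-Max Optimization with Unbounded Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Alghunaim and Sayed proved that a diffusion method finds an $\varepsilon$-stationary point of a stochastic nonconvex Polyak–Łojasiewicz (PL) min-max problem in $O(\varepsilon^{-4})$ iterations. They require global bounds on curvature, noise variance and heterogeneity. We remove these global bounds and determine the resulting complexity. Let $\kappa$ be the condition number and $\Delta$ a bound on the initial gaps. We give a method with batch size one that needs smoothness, the PL inequality and a noise moment of order $\alpha\in(1,2]$ only on a box with primal radius $O(\Delta/\varepsilon)$ and dual radius $O(\sqrt\kappa\Delta/\varepsilon)$. A lower bound for randomized algorithms shows that both radii and the leading term of the iteration count are optimal. This settles the complexity for every monotone growth law of the noise, up to constants in the count and the radii. For $K$ agents with comparable weights, it is $\Theta(\kappa^3\varepsilon^{-6}/K)$ when the variance grows quadratically, and $\Theta(\kappa^2\varepsilon^{-6}/K)$ when it grows quadratically in the primal variable only.

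## I. Introduction

Adversarial training and generative modeling lead to min-max problems whose data are often spread over a network. With $K$ agents and positive weights $p_k$ summing to one, the problem is
$$\min_x\max_y\ J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y).\tag{1}$$
Agent $k$ observes noisy gradients of $J_k$ and exchanges vectors with its neighbors. The aim is a point where the primal objective $P(x)=\sup_yJ(x,y)$ has a small gradient. We assume neither convexity nor concavity.

**Assumption 1 (Risk function).** On an open set $\Omega$, every $\nabla J_k$ is $L$-Lipschitz and
$$\|\nabla_yJ(x,y)\|^2\ge2\nu\,\big(P(x)-J(x,y)\big).\tag{2}$$
We write $\kappa=L/\nu\ge1$.

The main theorem of [1] gives $\mathbb E\|\nabla P\|^2\le\varepsilon^2$ after $O(\varepsilon^{-4})$ iterations of a method called DSS-OG, using constant batches and a left-stochastic combination matrix. It takes $\Omega$ to be the whole space. It also bounds the noise variance and $\|\nabla J_k-\nabla J\|$ uniformly.

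These bounds already fail for the loss $x^\top Cy-\frac\nu2\|y\|^2$ with a random matrix $C$. Its gradient variance grows quadratically with the iterate, as in the usual noise model for adaptive networks [2]. Its heterogeneity is unbounded when $\mathbb EC$ varies between agents. Two questions follow.

**Q1:** *On how large a region are the assumptions needed?*

**Q2:** *What is the optimal complexity when the noise grows with the iterate or has infinite variance?*

### A. Related works

For one agent and bounded variance, Yang et al. [4] obtained $O(\kappa^2\varepsilon^{-4})$ under the PL condition, using the smoothing method of Zhang et al. [3]. Distributed $O(\varepsilon^{-3})$ bounds [5], [6] additionally need smooth stochastic gradients.

Lower bounds for nonconvex minimization come from the chains of Carmon et al. [7] and their stochastic version [8]. Li et al. [9] inserted dual chains between the primal coordinates. Pan and Li [10] scaled such chains by a perspective transformation and proved a deterministic $\Omega(\kappa\varepsilon^{-2})$ bound for nonconvex–PL problems. Under strong concavity, the bounded-variance lower bound is $\Omega(\kappa\varepsilon^{-4})$ [11], [12]. Hard instances for PL minimization appear in [13], [14].

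Normalized momentum [15] handles heavy tails in minimization [16], also over networks [17], [18]. Heavy-tailed min-max problems are studied in [19], [20]. With a bounded moment of order $\alpha$ and $q=\alpha/(\alpha-1)$, the federated nonconvex–PL rate of [19] corresponds to $O(\varepsilon^{-2q})$ samples.

Quadratically growing variance is treated in [21] for convex and convex–concave problems. Fazla et al. [22] showed that it raises the complexity of smooth nonconvex minimization to $\Theta(\varepsilon^{-6})$. We know of no corresponding result for nonconvex–PL min-max problems.

| Work | Setting | Noise | Complexity |
|---|---|---|---|
| [1] | Network, bounded heterogeneity | Bounded variance | $O(\varepsilon^{-4})$ |
| [4] | One agent | Bounded variance | $O(\kappa^2\varepsilon^{-4})$ |
| [19] | Federated | Bounded $\alpha$-moment | $O(\varepsilon^{-2q})$ |
| [22] | Minimization | Quadratic variance growth | $\Theta(\varepsilon^{-6})$ |
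| **This work** | Network | Bounded $\alpha$-moment | $\Theta(\kappa^{1+q/2}\varepsilon^{-2-q}/K)$ |
| **This work** | Network | Quadratic variance growth | $\Theta(\kappa^3\varepsilon^{-6}/K)$ |
| **This work** | Network | Any growth, any $\alpha\in(1,2]$ | Theorem 3 |

*Table I. Leading terms for small $\varepsilon$. The last three rows assume $p_k=O(1/K)$.*

### B. Main Contributions

- We prove a mean-square guarantee whose smoothness, PL and noise hypotheses concern only an explicit box. The variance may be infinite. Heterogeneity enters only through the logarithm of the initial local gradients.
- We prove a matching lower bound with an oracle that is exact unless both variables are far from the starting point. Hence neither radius can be reduced by more than a constant factor.
- We deduce the optimal complexity for every monotone noise growth law. Quadratic variance growth costs a factor $\kappa$ more in $y$ than in $x$.

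The potential function and the refinement step come from [3], [4], and normalized tracking from [15]–[18]. Selection among independent runs and the use of medians follow [23], [24]. The lower bound uses the chain, rotation and perspective techniques of [7]–[10], and the idea of forcing a long journey before the hard part of a problem [22]. The new ingredients are the confinement of the two variables on different scales, and a PL-preserving gate that forces the dual variable to travel $\sqrt\kappa$ times farther than the primal one.

*Notations.* We write $w=(x,y)$ and start at $w=0$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant, and $a\asymp b$ means that both directions hold. Constants $c,C>0$ may change between lines. For a random scalar, $\|Z\|_{L^j}=(\mathbb E|Z|^j)^{1/j}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a stack of agents' vectors, it is the largest Euclidean norm.

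## II. Algorithm Description

### A. Centralized Scenario

Given $\varepsilon$ and the bound $\Delta$ of Assumption 2 below, set
$$R=\Delta/\varepsilon,\quad \mathcal X=\{\|x\|\le R\},\quad \mathcal Y=\{\|y\|\le3\sqrt\kappa R\},\quad \mathcal B=\mathcal X\times\mathcal Y.$$
As in [3], we add an anchor $z$ and work with $v=(x,y,z)$ and $F(v)=J(x,y)+L\|x-z\|^2$. For an estimate $h=(h^x,h^y)$ of $\nabla J(w)$, define
$$f=h^x+2L(x-z),\quad e_x=3L\Big(x-\mathrm{Proj}_{\mathcal X}\big(x-\tfrac f{3L}\big)\Big),\quad e_y=h^y,\quad e_z=2L(z-x).\tag{3}$$
With $[e]_r=e/\max\{\|e\|,r\}$, the residual and the search direction are
$$\mathcal E_\lambda(v,h)=\|e_x\|+\|e_y\|+\lambda\|e_z\|,\qquad u(v,h)=\big(-[e_x]_r,\ \tfrac14[e_y]_r,\ -\lambda[e_z]_r\big).$$
When $h$ is omitted, it is the true gradient.

The projection confines $x$. We do not project $y$, because a PL function can have spurious constrained maxima. Instead, we limit the total length of the dual steps.

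### B. Distributed Scenario

Let $A=[a_{\ell k}]$ be the combination matrix, with $a_{\ell k}=0$ unless agent $k$ receives from agent $\ell$.

**Algorithm 1 (One run).** All agents start from the same point $v_{k,0}=v$, with $m_{k,-1}=h_{k,-1}=0$. For $i=0,\dots,i_0+n-1$, agent $k$ draws one stochastic gradient $g_{k,i}$ at $w_{k,i}$ and computes
$$\begin{aligned}
m_{k,i}&=(1-\beta)m_{k,i-1}+\beta g_{k,i},\\
h_{k,i}&=\textstyle\sum_\ell a_{\ell k}\,(h_{\ell,i-1}+m_{\ell,i}-m_{\ell,i-1}),\\
v_{k,i+1}&=\textstyle\sum_\ell a_{\ell k}\,\big(v_{\ell,i}+\eta\,1_{\{i\ge i_0\}}\,u(v_{\ell,i},h_{\ell,i})\big).
\end{aligned}$$
The run returns $v_{1,I}$, where $I$ is independent and uniform on $\{i_0,\dots,i_0+n-1\}$.

A *test* at $v$ performs these steps only until $h_{1,i_0}$ is available, and returns $\mathcal E_\lambda(v,h_{1,i_0})$.

**Algorithm 2 (Complete method).** Start from $v=0$ and perform two phases, with
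$$(r,\omega,\lambda)=\Big(\frac\varepsilon{\sqrt\kappa},\ \sqrt\kappa R,\ \frac1{32\sqrt\kappa}\Big)\quad\text{and then}\quad(r,\omega,\lambda)=\Big(\frac\varepsilon\kappa,\ \frac\varepsilon\nu,\ 0\Big).$$
Each phase has three steps.

1. Make 8 independent runs from the current point.
2. Make 15 independent tests at each returned point.
3. Move to the returned point with the smallest median test value.

Agent 1 relays the returned and selected points through the graph. The output $\widehat w=(\widehat x,\widehat y)$ is taken from the last selected point. With $S$ and $\Lambda$ defined in (6), each phase uses
$$\beta=1/S(r),\qquad i_0=\lceil\Lambda/\beta\rceil,\qquad n=\lceil L\omega/(\beta r)\rceil,\qquad\eta=\omega/n.\tag{4}$$

## III. Convergence Analysis

### A. Assumptions

**Assumption 2 (Initialization).** With $P^\star=\inf P$,
$$P(0)-P^\star\le\Delta,\quad P(0)-J(0)\le\Delta,\quad\|\nabla_xJ(0)\|^2\le L\Delta,\quad\max_k\|\nabla J_k(0)\|\le G_0.$$
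Finite $\Delta$ and $G_0$ exist whenever $P$ is bounded below.

**Assumption 3 (Noise).** Samples are independent across agents and iterations. For some $\alpha\in(1,2]$ and all $w\in\mathcal B$,
$$\mathbb E\,g_k(w;\xi)=\nabla J_k(w),\qquad\mathbb E\|g_k(w;\xi)-\nabla J_k(w)\|^\alpha\le\sigma^\alpha.$$

**Assumption 4 (Network).** The matrix $A$ is left-stochastic and primitive, and $Ap=p$.

This is the network model of [1]. Put $B=A^\top$ and $\Pi=\mathbf 1p^\top$. There is a mixing time $\tau\ge1$ such that
$$\|B^j-\Pi\|_\infty\le4e^{-j/\tau}\qquad(j\ge0).\tag{5}$$
Let $D_A$ be the diameter of the directed graph. Put $q=\alpha/(\alpha-1)$ and $K_p=(\sum_kp_k^\alpha)^{-1/(\alpha-1)}$. Then $K_p\ge1/\max_kp_k$, and uniform weights give $K_p=K$. Finally, set
$$S(r)=4\tau\Big(1+\frac\sigma r\Big)+\frac1{K_p}\Big(\frac\sigma r\Big)^q,\quad\Gamma=G_0+4\sqrt\kappa LR,\quad\Lambda=\log\Big(e+\frac{\kappa\Gamma}\varepsilon\Big).\tag{6}$$

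### B. Main Results

We measure stationarity by $\mathcal G(w)=\|\nabla_xJ(w)\|+\kappa\|\nabla_yJ(w)\|$.

**Theorem 1.** *Let $\varepsilon^2\le\nu\Delta$, and let Assumptions 1–4 hold with $\Omega\supseteq\mathcal B$. Algorithm 2 queries only points of $\mathcal B$ and satisfies $\mathbb E\,\mathcal G(\widehat w)^2\lesssim\varepsilon^2$. Its number of iterations is*
$$T\lesssim\frac{\kappa L\Delta}{\varepsilon^2}\,S\Big(\frac\varepsilon{\sqrt\kappa}\Big)+(\kappa^2+\Lambda)\,S\Big(\frac\varepsilon\kappa\Big)+D_A.\tag{7}$$
*Whenever $\mathcal G(\widehat w)\le LR$, the gradient $\nabla P(\widehat x)$ exists and has norm at most $\mathcal G(\widehat w)$. If $\Omega$ is the whole space, this always holds, so $\mathbb E\|\nabla P(\widehat x)\|^2\lesssim\varepsilon^2$.*

See Appendix C for the proof.

For the lower bound, we allow any randomized method that accesses the risks through stochastic gradients. In each iteration, every agent draws one sample and evaluates it at a fixed finite number of points, chosen before the draw. All observations are shared at no cost, and the output is arbitrary. As in [8], an oracle is any unbiased random vector field, and the dimension may depend on the parameters.

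**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $L\Delta\ge C\varepsilon^2$ and $\sigma>0$. Consider a method that uses at most*
$$c\,\frac{\kappa L\Delta}{\varepsilon^2}\max\Big\{1,\ \frac1K\Big(\frac{c\sqrt\kappa\,\sigma}\varepsilon\Big)^q\Big\}\tag{8}$$
*iterations. There is a problem with $J_1=\dots=J_K$ such that:*

1. *Assumptions 1 and 3 hold on the whole space, and Assumption 2 holds with $G_0=2\varepsilon$.*
2. *The oracle is exact whenever $\|x\|\le c\Delta/\varepsilon$ or $\|y\|\le c\sqrt\kappa\Delta/\varepsilon$.*
3. *The output satisfies $\|\nabla P(\widehat x)\|\ge2\varepsilon$ with probability at least $0.7$.*

See Appendix D for the proof. Since $\sigma$ is arbitrary, noise assumptions on a box that is too small in either direction cannot give any finite iteration bound.

Now let Assumption 1 hold globally with $\kappa\ge C$, together with Assumptions 2 and 4. Suppose that $G_0>0$ and $\max_kp_k\lesssim1/K$. For a class of unbiased oracles, let $T^\star(\varepsilon)$ be the least number of iterations in which some method guarantees $\mathbb E\|\nabla P(\widehat x)\|^2\le\varepsilon^2$ on all such problems.

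**Theorem 3.** *The following statements hold for all sufficiently small $\varepsilon$, with constants depending only on $\alpha$.*

*(a) Let $\varsigma\ge0$ be finite, nondecreasing in both arguments and not identically zero. For the class $\mathbb E\|g_k-\nabla J_k\|^\alpha\le\varsigma(\|x\|,\|y\|)^\alpha$, we have $c\,\mathcal T(c)\le T^\star\le C\,\mathcal T(C)$, where*
$$\mathcal T(t)=\frac{\kappa L\Delta}{K\varepsilon^2}\left[\frac{\sqrt\kappa}\varepsilon\ \varsigma\Big(\frac{t\Delta}\varepsilon,\frac{t\sqrt\kappa\Delta}\varepsilon\Big)\right]^q.$$

*(b) For the class $\mathbb E\|g_k-\nabla J_k\|^2\le\sigma_0^2+b_x^2\|x\|^2+b_y^2\|y\|^2$, with coefficients not all zero,*
$$T^\star\asymp\frac{\kappa^2L\Delta\sigma_0^2}{K\varepsilon^4}+\frac{(\kappa^2b_x^2+\kappa^3b_y^2)L\Delta^3}{K\varepsilon^6}.$$

*(c) Let $K$ be even, $p_k=1/K$ and $b>0$. For the class $\mathbb E\|g_k-\nabla J_k\|^2\le\sigma_0^2+b^2\|\nabla J_k\|^2$,*
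$$T^\star\asymp\frac{b^2(\kappa L\Delta)^3}{K\varepsilon^6}.$$

See Appendix E for the proof. Part (c) contrasts with single-agent minimization, where the same relative noise still permits $O(\varepsilon^{-4})$ [25].

### C. Comparison with DSS-OG

The assumptions of [1] imply ours for every small $\varepsilon$, with $\alpha=2$ and fixed $L$ and $\sigma$. The leading term of (7) is then $\kappa^2L\Delta\sigma^2/(K_p\varepsilon^4)$. This is the rate of [4] with a network speedup, and it requires no heterogeneity bound. The exponent four cannot be lowered in that setting [8]. For $\alpha<2$, our exponent $2+q$ is strictly smaller than the exponent $2q$ of [19].

Theorem 1 also covers risks that are not globally smooth. Take
$$J_k(x,y)=c_k(x)+\langle y,d_k(x)\rangle-\tfrac\nu2\|y\|^2$$
with arbitrary $C^2$ maps $c_k,d_k$ and with $P$ bounded below. Near $\mathcal B$, the Hessian norm is at most $C_R(1+\sqrt{L/\nu})$, where $C_R$ does not depend on $L$. Assumption 1 therefore holds once $L$ is large enough. The Wasserstein GAN example of [1] has this form when the generator is smooth and the regularizer is squared.

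## IV. Conclusion

Stochastic nonconvex–PL optimization is governed by a box of radii $\Delta/\varepsilon$ and $\sqrt\kappa\Delta/\varepsilon$, up to constants. Regularity on that box suffices, and the noise level at its corner determines the optimal complexity. Our method needs the problem parameters and a designated agent for selection. We do not claim that the lower-order terms in (7), including their dependence on $\tau$, are optimal.

## Appendix A. Basic Lemmas

**Lemma 1 (von Bahr–Esseen [26]).** *Martingale differences $d_j$ in a Euclidean space satisfy $\mathbb E\|\sum_jd_j\|^\alpha\le2\sum_j\mathbb E\|d_j\|^\alpha$ for $\alpha\in(1,2]$.*

The vector case follows from the scalar case by averaging over Gaussian projections.

The next lemma localizes facts from [27], [28]. Lemmas 2–5 use the hypotheses of Theorem 1.

**Lemma 2.** *(a) For $x\in\mathcal X$, the function $\bar P(x)=\max_{y\in\mathcal Y}J(x,y)$ satisfies $\bar P(x)\ge P^\star$.*

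*(b) Suppose that $x\in\mathcal X$, $\|y\|\le\sqrt\kappa R$ and $\mathcal G(w)\le LR$, or that $\Omega$ is the whole space. Then $\nabla P(x)$ exists and $\|\nabla P(x)\|\le\mathcal G(w)$.*

*Proof.* Fix $x$ and follow the flow $\dot y=\nabla_yJ(x,y)$ inside $\Omega$. Put $d=P-J$. By (2), $\sqrt d$ decreases by at least $\sqrt{\nu/2}$ per unit of arc length. Thus a path of length $s$ increases $J$ by at least $\nu s^2/2$. Also, the total length is at most the initial value of $\sqrt{2d/\nu}\le\|\nabla_yJ\|/\nu$. A flow that stays in a closed subset of $\Omega$ therefore converges to a critical point $y^o$, which is a global maximizer by (2).

(a) Start at $y=0$. If the flow stays in $\mathcal Y$, then $\bar P(x)=P(x)$. Otherwise, it gains at least $\frac92LR^2$ before leaving. Since $\Delta\le LR^2$,
$$J(x,0)\ge P(0)-\Delta-\sqrt{L\Delta}\,R-\tfrac12LR^2\ge P^\star-\tfrac52LR^2.$$
This proves (a).

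(b) The flow has length at most $\mathcal G(w)/L$, so it converges to a maximizer with $(x,y^o)\in\Omega$. For $x'$ near $x$, (2) gives
$$0\le P(x')-J(x',y^o)\le L^2\|x'-x\|^2/(2\nu).$$
Hence $\nabla P(x)=\nabla_xJ(x,y^o)$. Its norm is at most $\|\nabla_xJ(w)\|+L\|\nabla_yJ(w)\|/\nu=\mathcal G(w)$. ∎

## Appendix B. Key Lemmas

The proofs are in Appendices F–J. Write $v_{c,i}=\sum_kp_kv_{k,i}$ for the centroid.

**Lemma 3 (Confinement and tracking).** *Every iterate satisfies $x\in\mathcal X$, $\|y\|\le\sqrt\kappa R/2$ and $\|z\|\le R/32$. In every run or test, conditionally on its starting point, for all $k$ and $i\ge i_0$,*
$$L\|v_{k,i}-v_{c,i}\|\lesssim r,\qquad\mathbb E\|h_{k,i}-\nabla J(w_{c,i})\|\lesssim r.$$

Define
$$D(y,z)=\min_{x\in\mathcal X}F(x,y,z),\quad M(z)=\min_{x\in\mathcal X}\big\{\bar P(x)+L\|x-z\|^2\big\},\quad V=F-2D+2M.$$
Both minimization problems are $L$-strongly convex. Call their minimizers $x^\circ(y,z)$ and $x^\star(z)$, respectively.

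**Lemma 4 (Potential).** *On the region of Lemma 3, $\nabla V$ is $O(L)$-Lipschitz and $V(0)\le P^\star+3\Delta$. Evaluate (3) with the true gradient. Then*
$$L\|x-x^\star\|\le2\sqrt\kappa\,\mathcal E_0,\qquad0\le V-M\le\frac{\|f\|\|e_x\|}L+\frac{\mathcal E_0^2}{2\nu},\tag{9}$$
$$\nabla_xV=f,\qquad\|\nabla_yV+e_y\|\le2\|e_x\|,\qquad\|\nabla_zV-e_z\|\le4\sqrt\kappa\,\mathcal E_0,\tag{10}$$
$$\|f\|\lesssim\|e_x\|+\sqrt\kappa LR\Big(\frac{\|e_x\|+\|e_z\|}{LR}\Big)^j\qquad(j=1,2).\tag{11}$$

**Lemma 5 (One phase).** *Suppose a phase starts at $v$ and selects $v^+$. Put $V_{\min}=P^\star$ in the first phase and $V_{\min}=M(z)$ in the second. Conditionally on $v$,*
$$\|\mathcal E_\lambda(v^+)\|_{L^8}\lesssim r+(V(v)-V_{\min})/\omega.$$

The remaining lemmas concern the lower bound, and their auxiliary symbols are independent of those above. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

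**Lemma 6 (Chain).** *Let $n,N\ge1$ be integers and $H=nN$. There are functions $\Phi(\theta,x,y)$ on $[0,1]\times\mathbb R^N\times\mathbb R^{2H}$ and $\Psi(x)$, and a partition of the coordinates of $(x,y)$ into at least $H$ ordered levels, with $x_N$ in the last level, such that:*

*(a) $|\Phi|\lesssim H$. In the variables $(\sqrt H\theta,x,y)$, the gradient of $\Phi$ is $O(1)$-Lipschitz, has norm $O(\sqrt H)$, and vanishes at $\theta=0$.*

*(b) If $(x,y)$ vanishes above level $j\ge0$, then $\nabla_{x,y}\Phi$ vanishes above level $j+1$ and has norm at most $2$ on level $j+1$.*

*(c) The function $y\mapsto\Phi-\frac12\|y\|^2$ has maximum $-\theta^2\Psi(x)$, attained at a point of norm $O(\sqrt H)$. Its optimality gap is at most $Cn$ times its squared gradient norm.*

*(d) $0\le\Psi\lesssim H$ and $\|\nabla\Psi\|\lesssim\sqrt H$. If $x_N<\sqrt n$, then $\|x-\nabla\Psi(x)\|\ge\sqrt n$.*

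Let $U_1,U_2$ be matrices with $d'$ rows and with $N$ and $2H$ orthonormal columns. Put $R_0=C_0\sqrt H$ for a large absolute constant $C_0$. Let $\rho$ be a smooth radial map of $\mathbb R^{d'}$ that is the identity on the ball of radius $R_0$ and satisfies
$$\|\rho\|\le2R_0,\qquad\|D\rho\|\le1,\qquad\|D^2\rho\|\lesssim1/R_0.$$
Fix a smooth $\chi\ge0$ with $\chi'=-1$ on $(-\infty,4]$ and $\chi=0$ on $[5,\infty)$. Put $\varrho=N\sqrt n$. For primal variables $(X,s)$ and dual variables $(Y,t)$, with $s,t$ scalar, define
$$\theta=\phi(s/\varrho-3)\,\phi(t/H-1),\qquad\zeta=\big(U_1^\top\rho(X),\,U_2^\top\rho(Y)\big),$$
$$\widetilde J=\tfrac12\|X\|^2-\tfrac12\|Y\|^2+\Phi(\theta,\zeta)-\tfrac12\big(s-t/\sqrt n\big)^2+H\chi(s/\varrho).\tag{12}$$
The gate $\theta$ exposes the chain only when both $s$ and $t$ are large. Let $\widetilde P=\max_{Y,t}\widetilde J$.

**Lemma 7 (Hard risk).** *If $N$ exceeds an absolute constant, then:*

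*(a) $\nabla\widetilde J$ is $O(1)$-Lipschitz and $\widetilde P-\widetilde J\lesssim n\|\nabla_{Y,t}\widetilde J\|^2$.*

*(b) $\widetilde P(0)=\widetilde J(0)$, $\widetilde P(0)-\inf\widetilde P\lesssim H$ and $\|\nabla\widetilde J(0)\|=\sqrt n$.*

*(c) If $[U_1^\top\rho(X)]_N<\sqrt n$, then $\|\nabla\widetilde P(X,s)\|\ge\sqrt n$.*

## Appendix C. Proof of Theorem 1

Lemma 3 keeps all queries in $\mathcal B$. Let $v^1,v^2$ be the points selected in the two phases. Put $Z=\sqrt\kappa\,\mathcal E_\lambda(v^1)$ with the first-phase value of $\lambda$. In that phase $\Delta/\omega=r$, so Lemmas 4 and 5 give
$$\|Z\|_{L^8}\lesssim\varepsilon.$$

At $v^1$ we have $\mathcal E_0\le Z/\sqrt\kappa$ and $\|e_z\|\lesssim Z$. Inequality (11) with $j=1$ gives $\|f\|\lesssim\sqrt\kappa Z$. By (9),
$$V(v^1)-M(z)\lesssim Z^2/L,\qquad L\|z-x^\star(z)\|\lesssim Z.\tag{13}$$

The anchor does not move in the second phase. By Lemma 5 and (13), the conditional $L^8$ norm of $\mathcal E_0(v^2)$ is at most a constant times $\varepsilon/\kappa+Z^2/(\kappa\varepsilon)$. Since $\|Z^2\|_{L^4}\lesssim\varepsilon^2$,
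$$\|\mathcal E_0(v^2)\|_{L^4}\lesssim\varepsilon/\kappa.\tag{14}$$

At $v^2$, (9) and (13) give $\|e_z\|\lesssim Z+\sqrt\kappa\,\mathcal E_0(v^2)$. Thus $\|e_x\|+\|e_z\|$ has $L^4$ norm $O(\varepsilon)$. Use $\nabla_xJ=f+e_z$ and (11) with $j=2$ to get
$$\big(\mathbb E\|\nabla_xJ(\widehat w)\|^2\big)^{1/2}\lesssim\varepsilon+\frac{\sqrt\kappa\,\varepsilon^2}{LR}=\varepsilon+\frac{\sqrt\kappa\,\varepsilon^3}{L\Delta}\lesssim\varepsilon.$$
Together with (14), this proves $\mathbb E\,\mathcal G(\widehat w)^2\lesssim\varepsilon^2$. Lemma 2(b) gives the claims about $P$.

A phase takes $O((L\omega/r+\Lambda)S(r)+D_A)$ iterations. The two values of $L\omega/r$ are $\kappa L\Delta/\varepsilon^2$ and $\kappa^2$. Since $S$ is nonincreasing, (7) follows. ∎

## Appendix D. Proof of Theorem 2

*Scaling.* Choose $L_0=c_1L$, $n=\lfloor c_2\kappa\rfloor$, $N=\lfloor c_2L\Delta/\varepsilon^2\rfloor$ and $\gamma=2\varepsilon/\sqrt n$. Set
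$$J(w)=\frac{\gamma^2}{L_0}\,\widetilde J\Big(\frac{L_0w}\gamma\Big).$$
Take first $c_1$ and then $c_2$ small. A large $C$ in the theorem ensures that $n\ge1$ and that Lemma 7 applies. Its parts (a) and (b) give Assumptions 1 and 2.

The gate vanishes if the primal norm of $w$ is at most $3\varrho\gamma/L_0\asymp\Delta/\varepsilon$. It also vanishes if the dual norm is at most $H\gamma/L_0\asymp\sqrt\kappa\Delta/\varepsilon$. Gradients scale by $\gamma$, so it remains to build an oracle for $\widetilde J$ with noise level $\sigma'=\sigma/\gamma$.

*Oracle.* Let $d=N+2H$, and fix a threshold $\iota\in(0,1)$. Let $\zeta^{[j]}$ be $\zeta$ with all levels above $j$ set to zero. At a query, let $j$ be the last level containing a coordinate of magnitude greater than $\iota$, or zero if there is none. In the variables of Lemma 6(a), split
$$\nabla\Phi(\theta,\zeta)=v_0+v_1+v_2.$$
Here $v_1$ is the part of $\nabla\Phi(\theta,\zeta^{[j]})$ on level $j+1$, and $v_0$ is the rest of that vector. By Lemma 6, $v_0$ is supported on $\theta$ and on levels at most $j$. Moreover, $\|v_1\|\le2$ and $\|v_2\|\lesssim\iota\sqrt d$.

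A sample consists of independent Bernoulli variables $\xi_1,\xi_2$ with means $\pi_1,\pi_2$. The oracle differentiates (12) by the chain rule, replacing $\nabla\Phi$ with
$$v_0+\frac{\xi_1}{\pi_1}v_1+\frac{\xi_2}{\pi_2}v_2.$$
It is unbiased. It is exact when $\theta=0$, because all three vectors then vanish.

The Jacobian of $(\sqrt H\theta,\zeta)$ has norm $O(1)$. A Bernoulli variable with mean $\pi$ satisfies $\|\xi/\pi-1\|_{L^\alpha}\le2\pi^{-1/q}$, and this norm is zero for $\pi=1$. With a large absolute $C_1$, choose
$$\pi_1=\min\{1,(C_1/\sigma')^q\},\qquad T=\Big\lfloor\frac H{10\min\{1,K\pi_1\}}\Big\rfloor,\qquad\pi_2=\frac1{10KT}.$$
For small enough $\iota$, the noise has $L^\alpha$ norm at most $\sigma'$. This $T$ is at least (8) when $c$ is small.

*Progress.* Draw $U_1,U_2$ independently and uniformly. Let $j_i$ count the iterations among the first $i$ in which some agent draws $\xi_1=1$. Markov's inequality gives $\Pr(j_T\ge H)\le0.1$. The probability that any sample has $\xi_2=1$ is also at most $0.1$. Condition on the method's random seed and on all Bernoulli variables, outside these two events.

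Consider an auxiliary execution in which the oracle at iteration $i$ first replaces $\zeta$ by $\zeta^{[j_{i-1}]}$. Its answers involve a column on level $j_{i-1}+1$ only if some $\xi_1=1$ in that iteration. By induction, its queries at iteration $i$ depend only on the columns of $U_1,U_2$ on levels at most $j_{i-1}$. Treat the output as a query at iteration $T+1$.

Given those columns, any other column is uniform on the unit sphere of a subspace of dimension at least $d'-d$. The corresponding coordinate of $\zeta$ therefore has second moment at most $4R_0^2/(d'-d)$. Take $d'$ large and apply Chebyshev's inequality and a union bound. With probability at least $0.9$, every auxiliary query at every iteration $i$ has all coordinates above level $j_{i-1}$ bounded by $\iota$.

On this event, the replacement changes neither $v_0$ nor $v_1$. By induction, the auxiliary and actual executions coincide. Since $j_T<H$, the output satisfies $[U_1^\top\rho(X)]_N\le\iota<\sqrt n$. Lemma 7(c) gives $\|\nabla P(\widehat x)\|\ge\gamma\sqrt n=2\varepsilon$.

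This happens with overall probability at least $0.7$. By averaging, the same bound holds for some fixed $U_1,U_2$. ∎

## Appendix E. Proof of Theorem 3

(a) Apply Theorem 1 with accuracy $\varepsilon/C'$ for a large absolute $C'$. Assumption 3 holds with $\sigma=\varsigma(C\Delta/\varepsilon,C\sqrt\kappa\Delta/\varepsilon)$, which is bounded away from zero for small $\varepsilon$. Since $q\ge2$, the last term of $S$ in (6) eventually dominates. Also $S(r/\sqrt\kappa)\le\kappa^{q/2}S(r)$ and $\Lambda=O(\log(1/\varepsilon))$. Thus the first term of (7) eventually dominates, and $K_p\gtrsim K$ gives the upper bound.

For the lower bound, use Theorem 2 with $\sigma=\varsigma(c\Delta/\varepsilon,c\sqrt\kappa\Delta/\varepsilon)$. Wherever its oracle is noisy, monotonicity gives $\varsigma(\|x\|,\|y\|)\ge\sigma$. The oracle is therefore in the class, and $\mathbb E\|\nabla P(\widehat x)\|^2\ge2.8\,\varepsilon^2$.

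(b) This is (a) with $\alpha=q=2$.

(c) The upper bound follows from (b) and $\|\nabla J_k(w)\|\le G_0+L\|w\|$.

For the lower bound, take $J$ from Theorem 2 with smoothness $L/4$. Give half of the agents $J+\frac L4\|w\|^2$ and the other half $J-\frac L4\|w\|^2$. These risks are $L$-smooth and average to $J$. The added terms are known, so they reveal nothing. Wherever the oracle is noisy and $\varepsilon$ is small,
$$\|\nabla J_k(w)\|\ge\tfrac L4\|w\|-2\varepsilon\gtrsim L\sqrt\kappa\Delta/\varepsilon.$$
We may therefore take $\sigma\asymp bL\sqrt\kappa\Delta/\varepsilon$ in (8). ∎

## Appendix F. Proof of Lemma 3

By (4) and (6), $L\eta\le\beta r$ and $\beta\tau\le1/4$.

*Confinement.* The primal step moves from $x$ toward the projected point in (3), by the fraction $3L\eta/\max\{\|e_x\|,r\}\le1$. It therefore stays in $\mathcal X$. The combination step takes convex combinations.

During a run, $\max_k\|y_k\|$ increases by at most $\omega/4$ and $\max_k\|z_k\|$ by at most $\lambda\omega$. Summing over the two phases and using $\varepsilon/\nu\le R$ gives the stated radii.

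*Disagreement.* Each step has norm at most $2\eta$, and all agents start together. By (5),
$$\|v_{k,i}-v_{c,i}\|\le2\eta\sum_{j\ge1}\|B^j-\Pi\|_\infty\lesssim\tau\eta\le r/L.$$

*Tracking.* Stack the agents' vectors. Unrolling the recursion gives
$$h_i=\Pi m_i+\sum_{j=0}^i(B^{j+1}-\Pi)(m_{i-j}-m_{i-j-1}).\tag{15}$$
The difference $m_i-m_{i-1}=\beta(g_i-m_{i-1})$ combines the inputs with total absolute weight at most $2\beta$. Hence $h_i=\sum_{j\le i}H_jg_{i-j}$ for deterministic matrices satisfying
$$H_j=\beta(1-\beta)^j\Pi+H_j',\qquad\sum_j\|H_j'\|_\infty\lesssim\beta\tau.\tag{16}$$
Split the input as
$$g_{k,i}=\nabla J_k(w_{c,i})+\big[\nabla J_k(w_{k,i})-\nabla J_k(w_{c,i})\big]+\big[g_{k,i}-\nabla J_k(w_{k,i})\big].$$
We apply this linear filter to each part.

Call the first part $\bar g_i$, and let $\bar m_i,\bar h_i$ be its filtered versions. The difference $d_i=\bar g_i-\bar m_{i-1}$ satisfies $\|d_0\|_\infty\le\Gamma$ and $d_{i+1}=(1-\beta)d_i+\bar g_{i+1}-\bar g_i$. The increments of $\bar g$ have norm at most $2L\eta$, so
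$$\|d_i\|_\infty\le(1-\beta)^i\Gamma+2r.$$
Since $(1-\beta)^{-1}\le e^{1/(2\tau)}$, equation (15) gives
$$\|\bar h_i-\Pi\bar g_i\|_\infty\le\|d_i\|_\infty+4\beta\sum_{j\le i}e^{-j/\tau}\|d_{i-j}\|_\infty\lesssim(1-\beta)^i\Gamma+r.$$
This is $O(r)$ for $i\ge i_0$. Every block of $\Pi\bar g_i$ equals $\nabla J(w_{c,i})$.

The second part is $O(r)$ by the disagreement bound. By (16), so is its filtered version.

The third part consists of martingale differences, ordered by time and then by agent. By Lemma 1 and (16), its contribution at agent $k$ has expected norm at most
$$2\sigma\Big(\sum_{j,\ell}|[H_j]_{k\ell}|^\alpha\Big)^{1/\alpha}\lesssim\sigma\big((\beta/K_p)^{1/q}+\beta\tau\big)\lesssim r.\qquad∎$$

## Appendix G. Proof of Lemma 4

Strong convexity makes $x^\circ$ and $x^\star$ $O(1)$-Lipschitz. Danskin's theorem gives
$$\nabla_xV=f,\qquad\nabla_yV=e_y-2\nabla_yJ(x^\circ,y),\qquad\nabla_zV=e_z+4L(x^\circ-x^\star).\tag{17}$$
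Thus $\nabla V$ is $O(L)$-Lipschitz.

The map
$$x\mapsto\mathrm{Proj}_{\mathcal X}\big(x-\tfrac f{3L}\big)=\mathrm{Proj}_{\mathcal X}\big(\tfrac13x+\tfrac23z-\tfrac1{3L}\nabla_xJ\big)$$
is a $2/3$-contraction with fixed point $x^\circ$. Hence $L\|x-x^\circ\|\le\|e_x\|$, and $\|\nabla_yJ(x^\circ,y)\|\le\mathcal E_0$. Strong convexity and (2) give
$$\tfrac L2\|x^\star-x^\circ\|^2\le F(x^\star,y,z)-D\le M-D\le\bar P(x^\circ)-J(x^\circ,y)\le\frac{\mathcal E_0^2}{2\nu}.$$
In particular, $L\|x^\star-x^\circ\|\le\sqrt\kappa\,\mathcal E_0$. Convexity also gives $0\le F-D\le\|f\|\|x-x^\circ\|$. Since $V-M=(F-D)+(M-D)$, these estimates and (17) prove (9) and (10).

At $v=0$, we have $F-D\le\|\nabla_xJ(0)\|^2/(2L)\le\Delta/2$ and $M\le P(0)\le F+\Delta$. Therefore $V(0)\le M(0)+2\Delta\le P^\star+3\Delta$.

For (11), suppose first that $\|e_x\|+\|e_z\|\le LR$. The projected point equals $z-e_z/(2L)-e_x/(3L)$ and has norm less than $R$. The projection is then inactive, so $f=e_x$. In the other case, (11) follows from
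$$\|f\|\le\sqrt{L\Delta}+L\|w\|+2L\|x-z\|\lesssim\sqrt\kappa LR.\qquad∎$$

## Appendix H. Proof of Lemma 5

Consider one run and an index $i\ge i_0$. Put
$$\delta_k=\|h_{k,i}-\nabla J(w_{c,i})\|+L\|v_{k,i}-v_{c,i}\|.$$
Each quantity in (3) computed by agent $k$ differs from its true value at the centroid by $O(\delta_k)$.

The projection inequality gives $\langle f,e_x\rangle\ge\|e_x\|^2$ for the agent's own quantities. Moreover, $\|[e]_r\|\le1$ and $\langle e,[e]_r\rangle\ge\|e\|-r$ for every vector $e$. Using (10) and $4\lambda\sqrt\kappa\le1/8$, with residuals evaluated at the centroid,
$$\begin{aligned}
\langle\nabla V(v_{c,i}),u(v_{k,i},h_{k,i})\rangle&\le-\|e_x\|+\tfrac14\big(2\|e_x\|-\|e_y\|\big)-\lambda\|e_z\|+\tfrac18\mathcal E_0+C(r+\delta_k)\\
&\le-\tfrac18\mathcal E_\lambda(v_{c,i})+C(r+\delta_k).
\end{aligned}$$
Because $Ap=p$, the centroid moves by $\eta\sum_kp_ku(v_{k,i},h_{k,i})$. Smoothness, the bound $L\eta\le r$ and Lemma 3 give
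$$\mathbb EV(v_{c,i+1})\le\mathbb EV(v_{c,i})-\tfrac\eta8\,\mathbb E\,\mathcal E_\lambda(v_{c,i})+C\eta r.$$
By (9) and Lemma 2(a), $V\ge M\ge P^\star$. Sum over the $n$ moving steps and use $n\eta=\omega$. Since $\mathcal E_\lambda$ is $O(L)$-Lipschitz, Lemma 3 transfers the bound to agent 1:
$$\mathbb E\,\mathcal E_\lambda(v_{1,I})\lesssim r+(V(v)-V_{\min})/\omega=:r'.$$

Let $Z_1,\dots,Z_8$ be the true residuals of the returned points. Independence gives
$$\mathbb E\min_jZ_j^8\le\prod_j\mathbb EZ_j\lesssim(r')^8.$$

Given a returned point, its 15 absolute test errors are independent, and each has mean $O(r)$ by Lemma 3. At least eight of them are as large as the absolute error of the median. The eighth power of that error is therefore bounded by the sum of all products of eight distinct test errors. Its expectation is $O(r^8)$.

The selected residual is at most $\min_jZ_j$ plus twice the largest of the eight median errors. The claim follows. ∎

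## Appendix I. Proof of Lemma 6

Fix a smooth nondecreasing $\psi\ge0$ such that $\psi'$ has compact support, equals $2$ on $[-1,2]$, and is nonincreasing on $[2,\infty)$. Then
$$\psi'(t)-t\ge1\qquad(t\le1).\tag{18}$$
Put $\bar\psi=\sup\psi$ and $\psi_*=\psi(2)-2=\max_t\{\psi(t)-t^2/2\}$.

For $v\in\mathbb R^{2n}$, with the convention $v_0=1$, define $W(v)=\sum_{j>n}\phi(v_j)$ and
$$E(u,v)=2n\psi_*-\sum_{j=1}^{2n}\phi(v_{j-1})\psi(v_j)+\big(\bar\psi-\psi(u)\big)\big(n-W(v)\big).$$
Write $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^{2n}$. Put $u_i=x_i/\sqrt n$, $u_0=1$ and $a_i=\theta\phi(u_{i-1})$. Define
$$\Phi=-\sum_{i=1}^Na_i^2\big[n\psi(u_i)+E(u_i,y_i/a_i)\big],\qquad\Psi=n\sum_{i=1}^N\phi(u_{i-1})^2\psi(u_i).$$
A summand with $a_i=0$ is zero. For $i=1,\dots,N$ in turn, the levels are
$$\{y_{i,1}\},\ \dots,\ \{y_{i,n}\},\ \{y_{i,n+1},\dots,y_{i,2n},x_i\}.$$

(a) For $0<a\le1$, consider the functions $a^2\phi(t/a)\psi(t'/a)$, $a^2\phi(t/a)$ and $a^2\psi(t/a)$. Their first derivatives are $O(a)$ and their second derivatives are $O(1)$. Indeed, each factor $t/a$ or $t'/a$ produced by differentiation multiplies a compactly supported derivative at the same argument. These functions thus extend to $a=0$ with zero gradient there, and their gradients are $O(1)$-Lipschitz.

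It follows that $\Phi$ is a sum of $O(H)$ terms, each depending on at most five of the scalar variables $\theta,u_i,y_{i,j}$. Each term is bounded and has a bounded, $O(1)$-Lipschitz gradient. A coordinate $y_{i,j}$ occurs in $O(1)$ terms, $u_i$ in $O(n)$ terms, and $\theta$ in $O(H)$ terms. Passing to the variables $(\sqrt H\theta,\sqrt n\,u,y)$ proves (a).

(b) If $y_{i,j}=0$ and $a_i>0$, then $\phi'(0)=0$ gives
$$\partial_{y_{i,j}}\Phi=\begin{cases}2a_i,&j=1,\\2a_i\,\phi(y_{i,j-1}/a_i),&j>1.\end{cases}$$
This derivative lies in $[0,2]$, and it is zero when $a_i=0$. It also vanishes when the preceding coordinate is zero. That coordinate is $y_{i,j-1}$ for $j>1$, and $x_{i-1}$ for $j=1$ and $i>1$.

In block $i$, the variable $u_i$ appears only through $\psi(u_i)W(y_i/a_i)$. In block $i+1$, it appears only through $\phi(u_i)$. Thus $\partial_{x_i}\Phi=0$ whenever the level containing $x_i$ vanishes. These facts prove (b).

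(c) Let $h(v)=\frac12\|v\|^2+E(u,v)$. Since $0\le\phi\le1$ and $0\le\psi\le\bar\psi$, we have $h\ge0$, with equality at $v=2\cdot\mathbf 1$. We claim that $h\lesssim n\|\nabla h\|^2$.

On $[1,\infty)^{2n}$, the function $h$ is 1-strongly convex, and this set contains its minimizer. So $h\le\frac12\|\nabla h\|^2$ there.

Elsewhere, take the first $j$ with $v_j<1$. By (18), $\partial_jh\le v_j-\psi'(v_j)\le-1$. Since $|E|\lesssim n$ and $\|\nabla_vE\|\lesssim\sqrt n$,
$$h\lesssim\|\nabla h\|^2+n\lesssim n\|\nabla h\|^2.$$

The claim is invariant under the scaling $h\mapsto a^2h(\cdot/a)$. It also holds for the limit $\frac12\|\cdot\|^2$ at $a=0$. Finally, with $h_i$ denoting $h$ at $u=u_i$,
$$\Phi-\tfrac12\|y\|^2=-\theta^2\Psi(x)-\sum_ia_i^2h_i(y_i/a_i).$$
Summing the block inequalities proves (c), with maximizer $y_i=2a_i\mathbf 1$.

(d) The bounds on $\Psi$ and $\nabla\Psi$ follow from the definition. If $x_N<\sqrt n$, take the first $i$ with $u_i<1$. By (18),
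$$x_i-\partial_i\Psi\le\sqrt n\,\big(u_i-\psi'(u_i)\big)\le-\sqrt n.\qquad∎$$

## Appendix J. Proof of Lemma 7

Note that $\varrho^2=NH$. The map $(X,s,Y,t)\mapsto(\sqrt H\theta,\zeta)$ has first derivative $O(1)$ and second derivative $O(H^{-1/2})$. By Lemma 6(a), the term $\Phi(\theta,\zeta)$ is $O(1)$-smooth. So are the other terms of (12).

*Maximizing over $Y$.* Fix $\theta$ and let $J_\theta(X,Y)$ be the first three terms of (12). For large $C_0$, every $Y$ with $\|Y\|\ge R_0$ satisfies $\|\nabla_YJ_\theta\|\ge\|Y\|/2$. Its optimality gap is $O(\|Y\|^2+H)=O(\|Y\|^2)$. In particular, the maximum is attained where $\|Y\|<R_0$.

In that ball $\rho(Y)=Y$. Write $Y=U_2y+Y_\perp$, with $Y_\perp$ orthogonal to the columns of $U_2$. The component $Y_\perp$ contributes only $-\frac12\|Y_\perp\|^2$. Lemma 6(c) and the estimate outside the ball give
$$P_\theta(X):=\max_YJ_\theta=\tfrac12\|X\|^2-\theta^2\Psi\big(U_1^\top\rho(X)\big),\qquad P_\theta-J_\theta\lesssim n\|\nabla_YJ_\theta\|^2.\tag{19}$$

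*Maximizing over $t$.* Put $\delta=s-t/\sqrt n$ and $\theta_0=\phi(s/\varrho-3)$. If $s\le3\varrho$ or $t\ge2H$, then $\theta=\theta_0$ and $\partial_t\theta=0$.

Otherwise $\delta>\varrho$, so $\delta/\sqrt n>N$ and $\delta^2>NH$. On the other hand, $|\partial_\theta\Phi\cdot\partial_t\theta|\lesssim1$ and $|P_\theta-P_{\theta_0}|\lesssim H$. For large $N$, both cases therefore give
$$|\partial_t\widetilde J|\ge\frac{|\delta|}{2\sqrt n},\qquad|P_\theta-P_{\theta_0}|\le\frac{\delta^2}4.\tag{20}$$
Thus the maximum over $t$ occurs at $\delta=0$, and
$$\widetilde P(X,s)=P_{\theta_0}(X)+H\chi(s/\varrho).\tag{21}$$
By (19) and (20),
$$\widetilde P-\widetilde J\le(P_\theta-J_\theta)+\tfrac34\delta^2\lesssim n\|\nabla_{Y,t}\widetilde J\|^2.$$
This proves (a). Part (b) follows from (12), (21) and $H/\varrho=\sqrt n$.

For (c), suppose first that $s\le4\varrho$. Since $\Psi\ge0$ and $\theta_0$ is nondecreasing, (21) gives $\partial_s\widetilde P\le-H/\varrho=-\sqrt n$.

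If $s>4\varrho$, then $\theta_0=1$. For $\|X\|\ge R_0$, we have $\|\nabla_X\widetilde P\|\ge R_0-O(\sqrt H)\ge\sqrt n$. For $\|X\|<R_0$, put $x=U_1^\top X$. Then $U_1^\top\nabla_X\widetilde P=x-\nabla\Psi(x)$, and Lemma 6(d) applies. ∎
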